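# MIXTURES OF MANY POWER EXPONENTIAL DENSITIES WITH DISTINCT CENTRES: OPTIMAL SAMPLE SIZES UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study mixtures of power exponential densities in which every component has its own unknown weight, centre, covariance and impulsivity $\alpha$. The dimension $d$ is fixed, impulsivities and condition numbers lie in fixed compact ranges, and scales are bounded below. The centres are at least $\Delta$ apart, where $\Delta$ may be far smaller than the width of a component. Any component whose $\alpha$ is not an even integer is recovered in polynomial time, at a rate independent of the number of components. Take a component of small weight $w$, scale of order one and fixed $\alpha$. Up to logarithms, the worst-case sample size for relative error $\varepsilon$ in its weight and scale is $w^{-2}\varepsilon^{-2}\Delta^{-(d+4\alpha)}$ if $\alpha$ is not an integer, and $w^{-2}\varepsilon^{-2}\Delta^{-(d+6\alpha)}$ if $\alpha$ is odd. For even $\alpha$ there is no polynomial bound.

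We also treat elliptical laws with power exponential marginals and $\alpha<2$, including multivariate Laplace laws with unequal unknown covariances. Under polynomial bounds on the parameters and inverse polynomial separation of the means, their mixtures are learned in time polynomial in both the dimension and the number of components.

## BACKGROUND

### FIELD OF THE WORK

This work concerns parameter estimation for non-Gaussian mixture models. Its subject is the amount of data needed to recover the individual components when they are numerous and overlap heavily.

### BACKGROUND DESCRIPTION

S. Basu, C. A. Micchelli and P. A. Olsen, in "Impulsivity estimates of mixtures of the power exponential distributions in speech modeling", U.S. Patent 6,804,648 (2004), fit acoustic data by mixtures

$$p=\sum_{l=1}^m w_lf_{\lambda_l},\qquad f_\lambda(x)=\frac{\rho(\alpha)}{\sigma^d}\exp\Big\{-\Big(\frac{Q(x-\mu)}{\sigma^2}\Big)^{\alpha/2}\Big\},\qquad x\in\mathbb R^d. \tag{1}$$

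Here $\lambda=(\alpha,\mu,A,\sigma)$ and $Q(y)=y^tA^{-1}y$. The matrix $A$ is positive definite with determinant one, and $\rho(\alpha)$ is the normalizing constant. In our notation $\sigma$ is a scale, and the covariance is a known function of $\alpha$ times $\sigma^2A$.

Those authors estimate a separate impulsivity for each component, in systems with about $10^5$ components. They find that $\alpha$ must be balanced against the sample size $N$, and they end by observing that the number of components should enter as well. This raises the question answered here. How must $N$ grow with $\alpha$ and with the number and spacing of the components for the fitted parameters to be the true ones?

Identifiability of exponential power mixtures with varying shape is treated by H. Holzmann, A. Munk and T. Gneiting, "Identifiability of finite mixtures of elliptical distributions", *Scand. J. Statist.* 33 (2006). Rates near $N^{-1/2}$ for a fixed mixture of known order, with constants depending on that mixture, are given by N. Ho and X. Nguyen, "On strong identifiability and convergence rates of parameter estimation in finite mixtures", *Electron. J. Statist.* 10, pp. 271–307 (2016).

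For smooth components, the uniform results are discouraging. P. Heinrich and J. Kahn, *Ann. Statist.* 46 (2018), obtain the minimax rate $N^{-1/(4m-2)}$ for regular one-parameter families. Gaussian mixtures can require a number of samples exponential in $m$; see A. Moitra and G. Valiant, "Settling the polynomial learnability of mixtures of Gaussians", *Proc. FOCS* (2010). For Gaussians with unequal covariances at separation $\Delta$, the minimax Wasserstein error has order $\min\{N^{-1/(8m-4)},N^{-1/2}\Delta^{-(4m-3)}\}$; see H. Nguyen, D. Le, A. Rinaldo and N. Ho, "Separation-dependent minimax rates for finite location-scale Gaussian mixtures", arXiv:2612.46005. In each case $m$ appears in an exponent.

It is known that slow decay of the characteristic function helps; see J. Fan, *Ann. Statist.* 19 (1991), and M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey and M. Zaheer, "A Fourier approach to mixture learning", *Proc. NeurIPS* (2022). The closest result to ours is that of A. Kalavasis, P. K. Kothari, S. Li and M. Zampetakis, "Learning mixture models via efficient high-dimensional sparse Fourier transforms", arXiv:2601.05157. They recover the means and weights of $m$ translates of one known law with slow Fourier decay, in time polynomial in $d$, $m$ and $1/\Delta$. Their method divides by the common characteristic function. One unknown scale matrix, shared by all components, is allowed by N. Bariletto, D. Le, A. Rinaldo and N. Ho, arXiv:2605.06845. In (1) the components share neither scale nor shape, so there is no common factor to divide by.

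We use instead the singularity of each component at its centre. Locating a cusp and measuring its order with a band-pass filter is an old idea; see S. Mallat and W. L. Hwang, *IEEE Trans. Inform. Theory* 38 (1992), and Y. Wang, *Biometrika* 82 (1995). So is fitting several singular terms to Fourier data; see K. S. Eckhoff, *Math. Comp.* 64 (1995). The leading singular term of a component, however, contains its weight and scale only through the product $w\sigma^{-d-\alpha}$. We show that the next nonvanishing term separates them stably, and that in the worst case the rest of the density adds essentially nothing.

## SUMMARY OF THE RESULTS

Fix $d\ge1$, $0<\alpha_-<\alpha_+$ and $\kappa\ge2$. Let $\Lambda_N$ be the set of $\lambda$ with

$$\alpha_-\le\alpha\le\alpha_+,\qquad \kappa^{-1}I\preceq A\preceq\kappa I,\qquad 1\le\sigma\le N,\qquad|\mu|\le N. \tag{2}$$

A *component* is a pair $\theta=(w,\lambda)\in[0,1]\times\Lambda_N$. It is *singular* if $\alpha$ is not an even integer. Let $0<\Delta\le1$. A singular component of a mixture is *$\Delta$-isolated* if its centre is at distance at least $\Delta$ from the centres of all other singular components. With each component we associate the numbers

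$$S=\Big|\sin\frac{\pi\alpha}2\Big|,\qquad R=\sqrt N\,\frac{wS\Delta^{d/2}}{\sigma^d}\Big(\frac\Delta\sigma\Big)^{\alpha},\qquad \omega=\Big(\frac\Delta\sigma\Big)^{\alpha}\Big(\Big|\cos\frac{\pi\alpha}2\Big|+\Big(\frac\Delta\sigma\Big)^{\alpha}\Big). \tag{3}$$

The number $R$ is the signal-to-noise ratio of the singularity. We call $\theta'$ *$\delta$-accurate* for $\theta$ if

$$|\alpha'-\alpha|+\|A'-A\|+\frac{|\mu'-\mu|}\Delta\le\delta,\qquad 1\wedge\Big|\log\frac{\sigma'}\sigma\Big|\le\frac\delta\omega,\qquad 1\wedge\Big|\log\frac{w'}w\Big|\le\frac\delta\omega+\frac\delta S. \tag{4}$$

Theorem 1 gives a polynomial time estimator which is told $\Delta$ but not $m$. It recovers each $\Delta$-isolated component with $\delta=1/R$, up to a power of $\log N$, once $R$ exceeds that power. Theorem 2 gives the same rates for maximum likelihood, in mean square over the components, when $m$ is known and all components are isolated and sufficiently strong.

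Theorem 3 shows that each bound in (4) is optimal up to logarithms, for small weights and scales of order one. This holds uniformly as $\alpha$ approaches an odd integer, and as it approaches an even integer to within any fixed power of $\Delta$. For the centre, optimality is asserted only when $d+2\alpha\ge2$.

Table 1 shows the resulting balance between $\alpha$, $m$ and $N$. For example, if $m$ components of comparable weight are evenly spread over a unit cube and $\alpha$ is not an integer, their weights and scales cost about $m^{3+4\alpha/d}$ samples.

**TABLE 1.** Worst-case sample size, up to logarithms, for a component of fixed impulsivity $\alpha$. Weights are of order $1/m$, scales are of order one, $m$ is large with $m\le\Delta^{-d}$, and $\varepsilon$ is small.

| Quantity recovered | $\alpha$ not an integer | $\alpha$ odd |
|---|---|---|
| presence of the component | $m^2\Delta^{-d-2\alpha}$ | $m^2\Delta^{-d-2\alpha}$ |
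| impulsivity, to error $\varepsilon$ | $m^2\varepsilon^{-2}\Delta^{-d-2\alpha}$ | $m^2\varepsilon^{-2}\Delta^{-d-2\alpha}$ |
| weight or scale, to relative error $\varepsilon$ | $m^2\varepsilon^{-2}\Delta^{-d-4\alpha}$ | $m^2\varepsilon^{-2}\Delta^{-d-6\alpha}$ |

The factor $\Delta^{-d}$ is unavoidable for (1). Theorem 4 removes it for a different multivariate extension of the power exponential law, which contains the multivariate Laplace law.

## DETAILED DESCRIPTION OF THE METHOD

We write $L=\log N$ and $K=9\alpha_++5d+2$. Constants $c,C>0$ depend only on $d,\alpha_\pm,\kappa$ unless stated otherwise, and $N$ is large in terms of these. A quantity is *negligible* if it is $O(N^{-10})$ uniformly in $\Delta$ and in the parameters (2). All mixtures under consideration are bounded by $C$. We put $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$, and $\mathcal B(x,t)$ is the ball with centre $x$ and radius $t$.

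### One Component at High Frequency

For $\beta>0$ let

$$k(\beta)=2^{\beta+d}\pi^{d/2-1}\,\Gamma\Big(\frac{\beta+d}2\Big)\Gamma\Big(1+\frac\beta2\Big).$$

Away from the origin, the Fourier transform of the tempered distribution $|y|^\beta$ is

$$-k(\beta)\sin(\pi\beta/2)\,|\xi|^{-d-\beta}. \tag{5}$$

See I. M. Gelfand and G. E. Shilov, *Generalized Functions*, vol. 1, Academic Press (1964), Chapter II. We need an expansion of $\hat f_\lambda$ that remains uniform where the sine vanishes.

**Lemma 1** *There are real $C^\infty$ functions $H,E$ on $(0,\infty)\times[0,1]$ such that, whenever $s=\sigma(\xi^tA\xi)^{1/2}\ge1$,*

$$\hat f_\lambda(\xi)=\rho(\alpha)e^{-i\mu\cdot\xi}\Big\{k(\alpha)\sin\frac{\pi\alpha}2\;s^{-d-\alpha}H(\alpha,s^{-\alpha})+s^{-d}E(\alpha,s^{-\alpha})\Big\}. \tag{6}$$

*The function $E$ vanishes to infinite order at $\tau=0$, and $|E(\alpha,s^{-\alpha})|\le Ce^{-\sqrt s}$. Moreover $H(\alpha,\tau)=1+H_1\tau+H_2\tau^2+O(\tau^3)$, where*

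$$H_1=-\frac{k(2\alpha)}{k(\alpha)}\cos\frac{\pi\alpha}2,\qquad H_2=\frac{k(3\alpha)}{6k(\alpha)}\Big(4\cos^2\frac{\pi\alpha}2-1\Big). \tag{7}$$

Proof: For $\tau>0$ put $\Phi(\alpha,\tau)=\int e^{-\tau|y|^\alpha}e^{-iy_1}dy$. A change of variables gives $\hat f_\lambda(\xi)=\rho(\alpha)e^{-i\mu\cdot\xi}s^{-d}\Phi(\alpha,s^{-\alpha})$. Take $\chi_0\in C_c^\infty(\mathbb R^d)$ equal to one near the origin. For any $n$, integration by parts gives

$$\Phi(\alpha,\tau)=\int\chi_0e^{-\tau|y|^\alpha}e^{-iy_1}dy+\int(-i\partial_1)^n\big[(1-\chi_0)e^{-\tau|y|^\alpha}\big]e^{-iy_1}dy .$$

The first integral is smooth up to $\tau=0$. Each derivative of order at most $j$ in $(\alpha,\tau)$ of the second integrand is $O((1+|y|)^{j\alpha+1-n})$. This bound is uniform for $0\le\tau\le1$ and $\alpha$ in a compact set, because every power of $t$ times $e^{-t}$ is bounded on $t\ge0$. Since $n$ is arbitrary, $\Phi$ is smooth up to $\tau=0$.

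Differentiating $j$ times at $\tau=0$ yields the same representation of the Fourier transform of $(-1)^j|y|^{j\alpha}$ at $e_1$. Hence $\Phi(\alpha,0)=0$, and by (5),

$$\partial_\tau^j\Phi(\alpha,0)=(-1)^{j+1}k(j\alpha)\sin(j\pi\alpha/2),\qquad j\ge1. \tag{8}$$

Choose $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi(0)=1$, and set

$$E(\alpha,\tau)=\sum_{n=2,4,\dots}\chi(\alpha-n)\Phi(n,\tau),\qquad H=\frac{\Phi-E}{\tau\,k(\alpha)\sin(\pi\alpha/2)}.$$

By (8), $E$ vanishes to infinite order at $\tau=0$. The numerator of $H$ vanishes on the line $\tau=0$ and on the lines $\alpha=2,4,\dots$. Dividing by the two factors in turn shows that $H$ is smooth. Now (6) holds, and (8) gives (7).

For even $n$ the function $\exp(-|y|^n)$ is entire. Moving $y_1$ to $y_1-i$ shows that its Fourier transform at $te_1$ is $O(e^{-t})$. Thus $|\Phi(n,s^{-\alpha})|\le Ct^de^{-t}$ with $t=s^{\alpha/n}$. When $|\alpha-n|\le\frac12$ we have $t\ge s^{3/4}$, which gives the bound on $E$. ∎

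### Separating the Components

Fix a real radial kernel $\psi$ such that $\hat\psi$ is supported in $\{\frac12\le|\xi|\le3\}$, equals one on $\Omega=\{1\le|\xi|\le2\}$, and

$$|\psi(y)|+|\nabla\psi(y)|\le Ce^{-\sqrt{|y|}}.$$

The usual cutoff built from $\exp(-t^{-2})$ will do for $\hat\psi$. It is of Gevrey order $3/2$, so its transform decays like $\exp(-c|y|^{2/3})$; see L. Rodino, *Linear Partial Differential Operators in Gevrey Spaces*, World Scientific (1993), Chapter 1. All moments of $\psi$ vanish. Define

$$h=\Delta/L^3,\qquad\psi_h(x)=h^{-d}\psi(x/h),\qquad Tg=\psi_h*g.$$

**Lemma 2** *For $\lambda\in\Lambda_N$ and all $x$,*

$$|Tf_\lambda(x)|\le C\exp\big(-c\sqrt{|x-\mu|/h}\big). \tag{9}$$

*If $\alpha$ is even, then $\sup|Tf_\lambda|$ is negligible.*

Proof: Let $D=|x-\mu|>0$ and let $e$ be a real unit vector. For complex $z$ with $|z|\le D$,

$$Q(x-\mu+ze)=Q(x-\mu)\big(1+O(|z|/D)\big).$$

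If $|z|\le c_0D$ with $c_0$ small, the argument of this number is at most $\min(\pi/2,\pi/\alpha_+)$ in absolute value. Its power $\alpha/2$ is then holomorphic with nonnegative real part. So $z\mapsto f_\lambda(x+ze)$ is holomorphic and bounded by $C$ on that disc, and its $j$th Taylor coefficient is at most $C(c_0D)^{-j}$.

Let $P$ be the Taylor polynomial of degree $n-1$ of $y\mapsto f_\lambda(x+y)$. For all real $y$,

$$|f_\lambda(x+y)-P(y)|\le C\big(2|y|/(c_0D)\big)^n.$$

For $|y|\le c_0D/2$ this follows by summing the tail of the series. For larger $y$ it follows by bounding $f_\lambda$ and $P$ separately.

The kernel annihilates $P$, and $\int|\psi(y)||y|^ndy\le C\,\Gamma(2n+2d)\le(Cn^2)^n$. Therefore $|Tf_\lambda(x)|\le C(C_1n^2h/D)^n$. Take $n=\lfloor(D/(3C_1h))^{1/2}\rfloor$ to obtain (9). If this integer is zero, use $|Tf_\lambda|\le C$.

For even $\alpha$ only the term in $E$ remains in (6). Hence

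$$\sup|Tf_\lambda|\le C\int_{|\xi|\ge L^3/2}e^{-c\sqrt{|\xi|}}d\xi,$$

which is negligible. ∎

The weights of a mixture sum to one. Consequently, the even components and those centred at distance at least $\Delta/20$ from $x$ make a negligible *total* contribution to $Tp(x)$. This is why $m$ does not appear in (3).

### Determination of $\alpha$, $\mu$, $\sigma$ and $w$

For a component $\theta$ put

$$\tau=(h/\sigma)^\alpha,\qquad a=w\rho(\alpha)k(\alpha)\sin(\pi\alpha/2)\,\sigma^{-d}\tau,\qquad q(\xi)=(\xi^tA\xi)^{1/2},$$

$$G_\theta(\xi)=a\,e^{-i\mu\cdot\xi/h}\,q(\xi)^{-d-\alpha}H\big(\alpha,\tau q(\xi)^{-\alpha}\big),\qquad\xi\in\Omega. \tag{10}$$

By (6), $G_\theta(\xi)$ differs negligibly from $h^{-d}w\hat f_\lambda(\xi/h)$. Note that $\tau\le\tau_0:=L^{-3\alpha_-}$, which tends to zero. The next lemma is the main estimate.

**Lemma 3** *There is a constant $\delta_0>0$ with the following property. Suppose that $a\ne0$, $\delta\le\delta_0$ and $|G_{\theta'}-G_\theta|\le\delta|a|$ on $\Omega$. Then*

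$$\frac{|\mu'-\mu|}h+|\alpha'-\alpha|+\|A'-A\|+\Big|\log\Big|\frac{a'}a\Big|\Big|\le C\delta,\qquad 1\wedge\Big|\log\frac{\tau'}\tau\Big|\le\frac{C\delta}{\tau(|\cos(\pi\alpha/2)|+\tau)}.$$

Proof: For large $N$ the factor $H$ in (10) lies in $[\frac12,2]$. Thus $G_{\theta'}/G_\theta=1+O(\delta)$ on $\Omega$, and in particular $a'\neq0$. Along a radial segment of $\Omega$ parallel to $\mu'-\mu$, the phase of this ratio moves through the angle $|\mu'-\mu|/h$. The ratio stays within $O(\delta)$ of one, so this angle is $O(\delta)$.

We turn to the modulus. For small $t$ write

$$U(\alpha,t)=\log H(\alpha,t)=U_1t+U_2t^2+t^3V(\alpha,t),$$

where $V$ is smooth, $U_1=H_1$ and $U_2=H_2-H_1^2/2$. By (7), $|U_1|$ is comparable to $|\cos(\pi\alpha/2)|$, and $U_2\ne0$ wherever $U_1=0$. By compactness $|U_1|+|U_2|\ge c$. Hence

$$|U_1|+|U_2|x\ge c\big(|\cos(\pi\alpha/2)|+x\big),\qquad0\le x\le1. \tag{11}$$

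Fix a unit vector $e$. Put $t=\tau q(e)^{-\alpha}$, $t'=\tau'q'(e)^{-\alpha'}$ and

$$b=\log|a'/a|-(d+\alpha')\log q'(e)+(d+\alpha)\log q(e).$$

Taking the logarithm of the modulus of the ratio at $\xi=re$ gives

$$b-(\alpha'-\alpha)\log r+U(\alpha',t'r^{-\alpha'})-U(\alpha,tr^{-\alpha})=O(\delta),\qquad1\le r\le2.$$

Since $U(\cdot,0)=0$, replacing $\alpha'$ by $\alpha$ in the third term costs $O(\tau_0|\alpha'-\alpha|)$. The difference of the cubic remainders is then $O((t+t')^2|t'-t|)$. Therefore

$$\begin{aligned}&b-(\alpha'-\alpha)\log r+U_1(t'-t)r^{-\alpha}+U_2(t'^2-t^2)r^{-2\alpha}\\&\qquad=O\big(\delta+\tau_0|\alpha'-\alpha|+\tau_0(t+t')|t'-t|\big).\end{aligned}$$

The functions $1,\log r,r^{-\alpha},r^{-2\alpha}$ are linearly independent on $[1,2]$. By compactness in $\alpha$, the supremum of a linear combination is at least $c$ times the sum of the absolute values of its coefficients. Apply this and (11). For large $N$ the terms containing $\tau_0$ are absorbed on the left, and

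$$|b|+|\alpha'-\alpha|+\big(|\cos(\pi\alpha/2)|+t+t'\big)|t'-t|\le C\delta. \tag{12}$$

The first two terms show that $\log(q'(e)/q(e))=b_0+O(\delta)$ for every $e$, where $b_0=(d+\alpha)^{-1}\log|a'/a|$. So every eigenvalue of $A^{-1/2}A'A^{-1/2}$ equals $\exp(2b_0+O(\delta))$. Their product is one. Hence $b_0=O(\delta)$ and $\|A'-A\|\le C\delta$.

Finally, $t$ is comparable to $\tau$, and $\tau'/\tau=(t'/t)(1+O(\delta))$. The last assertion follows from (12) and the inequality $1\wedge|\log x|\le2|x-1|$. ∎

The noise level of the filtered data will be

$$\eta=L\,(Nh^d)^{-1/2}.$$

Since $\eta\ge N^{-1/2}$, negligible quantities are $o(\eta)$.

**Lemma 4** *Let $t\ge1$, and let $\theta$ be a component with $R\ge tL^K$.*

*(a) At some point of $\mathcal B(\mu,\Delta/20)$ we have $|wTf_\lambda|\ge10t\eta$.*

*(b) If $|\mu'-\mu|\le\Delta/5$ and $|w'Tf_{\lambda'}-wTf_\lambda|\le5t\eta$ on $\mathcal B(\mu,\Delta/4)$, then $\theta'$ is $(tL^K/R)$-accurate for $\theta$.*

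Proof: Recall that $\hat\psi=1$ on $\Omega$. By (6) and (9), for any ball $\mathcal B$ containing $\mathcal B(\mu,\Delta/20)$,

$$G_\theta(\xi)=h^{-d}\int_{\mathcal B}wTf_\lambda(x)e^{-i\xi\cdot x/h}dx+\text{negligible},\qquad\xi\in\Omega. \tag{13}$$

A ball of radius at most $\Delta$ has volume at most $CL^{3d}h^d$. From the definitions,

$$|a|\ge c\,\eta R\,L^{-3\alpha-3d/2-1}.$$

Since $|G_\theta|\ge c|a|$, these facts prove (a).

For (b), apply (13) to both components with $\mathcal B=\mathcal B(\mu,\Delta/4)$. The hypothesis of Lemma 3 holds with

$$\delta=CtL^{3\alpha+9d/2+1}/R\le C/L.$$

This gives the first inequality of (4). Put $\omega_h=\tau(|\cos(\pi\alpha/2)|+\tau)$, so that $\omega_h\ge L^{-6\alpha}\omega$ and $|\log\tau|\le2/\omega_h$. We have

$$\log\sigma=\log h-\frac{\log\tau}\alpha,\qquad w=\frac{|a|\sigma^d}{\tau\rho(\alpha)k(\alpha)S},\qquad 1\wedge\Big|\log\frac{S'}S\Big|\le\frac{C|\alpha'-\alpha|}S.$$

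Lemma 3 therefore gives

$$1\wedge|\log(\sigma'/\sigma)|\le C\delta/\omega_h,\qquad1\wedge|\log(w'/w)|\le C\delta/\omega_h+C\delta/S.$$

For large $N$ we have $C\delta L^{6\alpha}\le tL^K/R$, and (b) follows. ∎

### Computation of the Estimates

Given independent samples $x^1,\dots,x^N$ from $p$, let

$$Z(x)=\frac1N\sum_{j=1}^N\psi_h(x-x^j).$$

If $\eta>1$, the estimator returns the empty list. Otherwise $h\ge1/N$. The formula

$$Tf_\lambda(x)=\rho(\alpha)\int\psi_h(x-\mu-\sigma A^{1/2}y)\,e^{-|y|^\alpha}dy \tag{14}$$

then shows that $wTf_\lambda(x)$ is Lipschitz in $(x,\theta)$ with constant $N^C$. Choose a grid in $\{|x|\le N+1\}$ and a net in $[0,1]\times\Lambda_N$, each of mesh at most $N^{-2}$ and with $N^C$ points. Take them so fine that rounding changes $wTf_\lambda(x)$ by at most $1/N$. The estimator has three steps.

1. Mark the grid points at which $|Z|>3\eta$.
2. Select a maximal set of marked points with mutual distances at least $\Delta/2$.
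3. For each selected point $z$, list a net point $\theta'$ with $|\mu'-z|\le\Delta/10$ that minimizes, to within $1/N$, the maximum of $|Z-w'Tf_{\lambda'}|$ over the grid points of $\mathcal B(z,\Delta/2)$.

Riemann sums evaluate $\psi$ and (14) to any inverse polynomial accuracy in polynomial time. The procedure thus takes $N^C$ operations on real numbers.

**Theorem 1** *Let $p$ be any finite mixture (1) with parameters in $\Lambda_N$, let $0<\Delta\le1$, and let $N\ge N_0(d,\alpha_\pm,\kappa)$. With probability at least $1-1/N$ the following hold.*

*(a) Every listed centre is within $\Delta/5$ of the centre of a singular component of $p$.*

*(b) For every $\Delta$-isolated component $\theta$ with $R\ge L^K$, exactly one listed centre is within $\Delta/5$ of $\mu$. That entry is $(L^K/R)$-accurate for $\theta$.*

*In particular, if all singular components satisfy the conditions of (b), the list has exactly one entry for each of them and no others.*

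Proof: If $\eta>1$, every component has $R\le(N\Delta^d)^{1/2}<L^{1+3d/2}$, and there is nothing to prove. Let $\eta\le1$. The variables $\psi_h(x-x^j)$ have mean $Tp(x)$, and their size and variance are at most $Ch^{-d}$. Bernstein's inequality gives

$$\Pr\big(|Z(x)-Tp(x)|>\eta\big)\le2e^{-cL^2}.$$

So with probability at least $1-1/N$ we have $|Z-Tp|\le\eta$ on the whole grid. Assume this event. By Lemma 2, every marked point is within $\Delta/20$ of a singular centre. This proves (a).

Let $\theta$ be as in (b). On $\mathcal B(\mu,3\Delta/4)$ the function $Tp$ differs negligibly from $wTf_\lambda$. By Lemma 4(a), some point within $\Delta/10$ of $\mu$ is marked. By maximality, a selected point $z$ lies within $3\Delta/5$ of $\mu$. This point is within $\Delta/20$ of a singular centre, and isolation forces that centre to be $\mu$.

No second selected point is within $\Delta/20$ of $\mu$. All the others are therefore near other singular centres, and their entries are centred at least $17\Delta/20$ from $\mu$.

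Consider step 3 at $z$. The net point nearest to $\theta$ is a candidate, and its objective is at most $\eta+o(\eta)$. The listed point $\theta'$ thus has objective at most $2\eta$. Hence $|w'Tf_{\lambda'}-wTf_\lambda|$ is at most $4\eta$ at the grid points of $\mathcal B(z,\Delta/2)$, and at most $5\eta$ on $\mathcal B(\mu,\Delta/4)$. Also $|\mu'-\mu|\le3\Delta/20$. Apply Lemma 4(b) with $t=1$. ∎

### Maximum Likelihood Estimation

The same lemmas apply to the likelihood criterion used by Basu, Micchelli and Olsen, supra. The fitted centres are not required to be separated, and $\Delta$ need not be known.

**Theorem 2** *Let $p$ have $m$ components, with parameters in $\Lambda_N$, centres at mutual distances at least $\Delta$, and $R_l\ge\sqrt{2m}\,L^K$ for every $l$. For $N\ge N_0(d,\alpha_\pm,\kappa)$, the following holds with probability at least $1-1/N$.*

*Let $p'$ be any mixture of at most $m$ components, with parameters in $\Lambda_N$, whose likelihood is at least that of $p$. Then $p'$ has exactly $m$ components. They can be ordered so that $\theta_l'$ is $(t_lL^K/R_l)$-accurate for $\theta_l$, where $m^{-1}\sum_lt_l^2\le2$.*

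Proof: We first bound $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ by the standard bracketing argument; compare W. H. Wong and X. Shen, *Ann. Statist.* 23 (1995). Since $R_l\le\sqrt N$, the hypothesis implies $m\le N$.

For $|x|\le N^2$, the function $\theta\mapsto wf_\lambda(x)$ is Hölder with exponent $\min(1,\alpha_-)$ and constant $N^C$. Outside this ball, $\sup_\lambda f_\lambda$ has negligible integral. Hence $[0,1]\times\Lambda_N$ splits into $N^C$ cells on each of which the oscillation of $wf_\lambda(x)$ has integral at most $N^{-3}$. The candidate mixtures thus fall into $N^{Cm}$ classes. Each class has an upper envelope $u$ with $\int(u-p')\le N^{-2}$ for all its members $p'$.

If some member has $d_H^2(p,p')\ge\gamma$, then $\int\sqrt{up}\le1-\gamma/2+1/N$. Markov's inequality gives

$$\Pr\Big(\prod_ju(x^j)\ge\prod_jp(x^j)\Big)\le\Big(\int\sqrt{up}\Big)^N\le e^{1-N\gamma/2}.$$

Take $\gamma=C'mL/N$ with $C'$ large and sum over the classes. With probability at least $1-1/N$, every $p'$ in the theorem satisfies

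$$\|p-p'\|_2^2\le Cd_H^2(p,p')\le CmL/N.$$

Let $D_l$ be the $L^2$ norm of $p-p'$ on $\mathcal B(\mu_l,\Delta/2)$, and put $t_l=\max(1,\sqrt N L^{-3/4}D_l)$. The balls have disjoint interiors, so $\sum t_l^2\le m+CmL^{-1/2}\le2m$. In particular $R_l\ge t_lL^K$. The Cauchy–Schwarz inequality and the decay of $\psi$ give

$$|T(p-p')|\le Ch^{-d/2}D_l+\text{negligible}\le t_l\eta\qquad\text{on }\mathcal B(\mu_l,\Delta/4). \tag{15}$$

By Lemmas 2 and 4(a), $|Tp'|\ge8t_l\eta$ somewhere in $\mathcal B(\mu_l,\Delta/20)$. By (9), $p'$ has a centre in $\mathcal B(\mu_l,\Delta/10)$. These $m$ balls are disjoint, so each contains exactly one centre of $p'$ and there are no others.

On $\mathcal B(\mu_l,\Delta/4)$, the components of $p$ and $p'$ with index other than $l$ now contribute negligibly to (15). Lemma 4(b) finishes the proof. ∎

### Lower Bounds

In this section we fix $J\ge1$ and an even integer $r>2J+3\alpha_++d/2$. Constants may also depend on $J$ and $r$. A pair of mixtures $p,p'$ is *admissible* if each has at most $r+2$ components, parameters in $\Lambda_N$, and centres at mutual distances at least $\Delta$.

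Let $\mathrm{TV}_N$ be the total variation distance between the laws of $N$ samples from $p$ and from $p'$. Suppose that a parameter differs by $\varepsilon$ between the two and $\mathrm{TV}_N<1/3$. Then no estimator has error below $\varepsilon/2$ with probability at least $2/3$ under both.

**Theorem 3** *There is $c_1>0$ such that the following holds for large $N$ and $1/N\le\Delta\le1$. Let $\theta$ have $0<w\le c_1$, $\mu=0$, $A=I$, $\sigma=1$ and $\alpha_-+L^{-2}\le\alpha\le\alpha_+-L^{-2}$.*

*(a) There is an admissible pair, with all impulsivities equal to $\alpha$ and all weights at least $w$, in which $\theta$ is a component of $p$. The mixture $p'$ has one component fewer than $p$ and no centre within $\Delta$ of the origin, and*

$$\mathrm{TV}_N\le C\big(R+\sqrt N\Delta^J\big).$$

*(b) Suppose that $S\ge\Delta^J$, and put $\delta=L^{-2}\min(1,1/R)$. For each inequality below there are a component $\theta'$ satisfying it and an admissible pair with $\mathrm{TV}_N\le C/L$, such that $\theta$ and $\theta'$ are the components of $p$ and $p'$ nearest the origin.*

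1. *$|\alpha'-\alpha|\ge\delta$.*
2. *$\|A'-A\|\ge\delta$, provided $d\ge2$.*
3. *$|\mu'-\mu|\ge\delta\Delta$, provided $d+2\alpha\ge2$.*
4. *$|\log(\sigma'/\sigma)|\ge1\wedge(\delta/\omega)$.*
5. *$|\log(w'/w)|\ge c\,\big(1\wedge(\delta/\omega+\delta/S)\big)$.*

Proof: We begin with (b). The two components will have the same leading singular coefficient, and a finite difference will remove their smooth parts.

*Choice of $\theta'$.* In cases 1 to 4 we change one entry of $\lambda$.

1. Take $\alpha'=\alpha\pm\delta$, moving away from the nearest point of $2\mathbb Z$.
2. Take $A'=\operatorname{diag}(e^\delta,e^{-\delta},1,\dots,1)$.
3. Take $\mu'=\delta\Delta e_1$.
4. Take $\sigma'=e^\varepsilon$, where $\varepsilon=1\wedge(\delta/\omega)$.

We then choose $w'$ so that

$$\beta=w\rho(\alpha)k(\alpha)\sin(\pi\alpha/2)\,\sigma^{-d-\alpha}$$

is unchanged. In case 1 the sine keeps its sign and $S'\ge S/2$, so $|w'-w|\le Cw\delta/S$. In case 4 we have $w'=we^{(d+\alpha)\varepsilon}$. Thus in all four cases $0<w'\le Cw$ and

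$$\frac{|w'-w|}w+|\lambda'-\lambda|\le C\nu,\qquad\nu:=\delta\Delta^{-J-2\alpha_+}.$$

By the choice of $r$,

$$w\nu\Delta^r\le\delta wS\Delta^{\alpha+d/2}=\delta R/\sqrt N. \tag{16}$$

Inequality 5 needs no further construction. Case 4 gives $|\log(w'/w)|\ge1\wedge(\delta/\omega)$. If $S$ is below a sufficiently small constant, then $S'\ge S+\delta$ in case 1, and there

$$|\log(w'/w)|\ge\log(1+\delta/S)-C\delta\ge c\big(1\wedge(\delta/S)\big).$$

For larger $S$ we have $1/S\le C/\omega$. So one of the cases 1 and 4 satisfies inequality 5.

*The mixtures.* Let $u=wf_\lambda$, $u'=w'f_{\lambda'}$ and $y_j=2j\Delta e_1$. Let $f_0$ be the density (1) with impulsivity $\alpha_0=\min(\alpha,\alpha')$, matrix $I$, scale $16$ and centre $-2e_1$. Define

$$p=\sum_{j\text{ even}}\binom rj u(\cdot-y_j)+\sum_{j\text{ odd}}\binom rju'(\cdot-y_j)+Wf_0,\qquad W=1-2^{r-1}(w+w'), \tag{17}$$

and define $p'$ by exchanging $u$ and $u'$. For small $c_1$ we have $W\ge\frac12$, and the pair is admissible. With $g=u-u'$,

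$$p-p'=\sum_{j=0}^r(-1)^j\binom rjg(\cdot-y_j),\qquad \mathrm{TV}_N^2\le Nd_H^2(p,p')\le N\int\frac{(p-p')^2}{f_0}. \tag{18}$$

*The tails.* Let $|x|\ge8r+8$. The finite difference is at most $(2\Delta)^r$ times the supremum of $|\partial_1^rg|$ on $\mathcal B(x,2r)$. The mean value theorem in the parameters gives

$$|p(x)-p'(x)|\le Cw\nu\Delta^r|x|^Ce^{-(|x|/8)^{\alpha_0}}.$$

Also $f_0(x)\ge ce^{-(|x|/8)^{\alpha_0}}$. So this region contributes at most $C(w\nu\Delta^r)^2$ to the integral in (18). On the remaining ball $f_0\ge c$, and it suffices to bound $\|p-p'\|_2$.

*The $L^2$ norm.* The Fourier transform of $p-p'$ is at most $C\min(1,\Delta|\xi|)^r|\hat g(\xi)|$ in modulus. For $|\xi|\ge2$ let $P(\xi)$ be the part of $\hat g$ that comes from the terms containing $H$ in (6). Put $P=0$ for $|\xi|<2$. The transform $\hat f_\lambda(\xi)$ is Lipschitz in $\lambda$ for bounded $\xi$, and $E$ vanishes to infinite order at $\tau=0$. Therefore

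$$|\hat g-P|\le Cw\nu(1+|\xi|)^{-r-d}.$$

By Plancherel's theorem this part contributes at most $Cw\nu\Delta^r$ to $\|p-p'\|_2$.

The two terms of $P$ share the coefficient $\beta$, and $|\beta|\le CwS$. Hence $|P(\xi)|\le CwS|\xi|^{-d-\alpha}F(\xi)$, where in cases 1 to 4, respectively,

$$F=\delta|\xi|^\delta\log|\xi|,\qquad F=\delta,\qquad F=\min(1,\delta\Delta|\xi|),\qquad F=\varepsilon\Big(\Big|\cos\frac{\pi\alpha}2\Big||\xi|^{-\alpha}+|\xi|^{-2\alpha}\Big).$$

The last expression uses $|\tau\partial_\tau H|\le C\tau(|\cos(\pi\alpha/2)|+\tau)$, which follows from (7). After the substitution $\zeta=\Delta\xi$, the contribution of $P$ to $\|p-p'\|_2$ is at most

$$\frac{CR}{\sqrt N}\Big(\int_{|\zeta|\ge2\Delta}\min(1,|\zeta|)^{2r}|\zeta|^{-2d-2\alpha}F(\zeta/\Delta)^2d\zeta\Big)^{1/2}.$$

Small $\zeta$ cause no divergence, because $r>3\alpha+d/2$. We bound the square root in each case.

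- In case 1 it is at most $C\delta L$, since $\Delta^{-\delta}\le C$ and $\log(1/\Delta)\le L$.
- In case 2 it is at most $C\delta$.
- In case 3 the assumption $d+2\alpha\ge2$ bounds its square by $C\delta^2+C\int_1^\infty\min(1,\delta s)^2s^{-3}ds\le C\delta^2L$. Here we used $\delta\ge L^{-2}N^{-1/2}$.
- In case 4 it is at most $C\varepsilon\omega\le C\delta$.

Together with (16) and (18), these bounds give $\mathrm{TV}_N\le C\delta LR\le C/L$.

For (a), use (17) with $u'=0$ and $\alpha_0=\alpha$. The same estimates hold with $\nu=1$ and $F=1$, and they give $\mathrm{TV}_N\le C(R+\sqrt N\Delta^r)$. Since $r$ is even, $p$ has one more component than $p'$. ∎

Remark: The proof uses $f_0$ only through its lower bound. We may therefore replace it by an average of translates with $\Delta$-separated centres in a unit cube contained in $\{x_1\le-2\}$. For fixed singular $\alpha$ and $w=1/m$, this produces mixtures whose weights are all of order $1/m$, provided $C\le m\le\Delta^{-d}$. Theorems 1 and 3 then give Table 1.

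Remark: For even $\alpha$ we have $R=0$. Part (a) shows, for every $J$, that $c\Delta^{-2J}$ samples do not suffice to count the components, although their number and weights can be fixed in terms of $J$. Hence no sample bound polynomial in $m$, $1/w$ and $1/\Delta$ exists. For $\alpha=2$ this conclusion is known from the Gaussian results cited above. By Theorem 1, the even integers are the only such values of $\alpha$.

### Applications in High Dimension

By Theorem 3(a), the exponent of $1/\Delta$ for the family (1) must grow with $d$. Another extension of the univariate law avoids this.

For $0<\alpha\le2$, the density proportional to $e^{-|x|^\alpha}$ is a scale mixture of centred normal densities; see M. West, "On scale mixtures of normal distributions", *Biometrika* 74 (1987). Let $V_\alpha$ be the random variance in this representation, and let $Y$ be an independent standard normal vector in $\mathbb R^d$. For a positive definite matrix $M$, denote by $\mathcal E(\alpha,\mu,M)$ the law of

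$$\mu+V_\alpha^{1/2}M^{1/2}Y.$$

The inner product of such a vector with $v\neq0$ has the univariate density (1), with impulsivity $\alpha$, centre $v\cdot\mu$ and scale $(v^tMv)^{1/2}$. The case $\alpha=1$ is the multivariate Laplace law, and $\alpha=2$ is the Gaussian.

**Theorem 4** *Fix $0<\alpha_-<2$, and let $d\ge1$, $B\ge2$ and $0<\varepsilon<1$. Consider a finite mixture of laws $\mathcal E(\alpha_l,\mu_l,M_l)$ with $|\mu_l|\le B$ and $B^{-1}I\preceq M_l\preceq BI$. Suppose that its non-Gaussian components satisfy*

$$\alpha_-\le\alpha_l\le2-1/B,\qquad w_l\ge1/B,\qquad|\mu_l-\mu_j|\ge1/B\quad(l\ne j).$$

*There is an algorithm which, given $B$ and $\varepsilon$, with probability at least $0.9$ finds the number of non-Gaussian components and estimates each of their parameters $w_l,\alpha_l,\mu_l,M_l$ to within $\varepsilon$. It uses at most $(dB/\varepsilon)^C$ samples and operations, where $C$ depends only on $\alpha_-$.*

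Proof: We use the method of nearby projections of A. T. Kalai, A. Moitra and G. Valiant, "Efficiently learning mixtures of two Gaussians", *Proc. STOC* (2010), as do Kalavasis et al., supra.

Draw a uniform unit vector $v$. For fixed $y\ne0$ we have $\Pr(|v\cdot y|\le t|y|)\le t\sqrt d$. There are at most $B$ non-Gaussian components. So with probability at least $0.95$, their projected centres $v\cdot\mu_l$ are at mutual distances at least $\Delta=(10B^3\sqrt d)^{-1}$.

Put $s=\Delta/(8B)$ and $v_y=v+sy$. Let $y$ range over $0$, $\pm e_i$ and $\pm(e_i+e_j)$ with $i<j$. There are at most $3d^2$ such vectors. Passing from $v$ to $v_y$ moves each projected centre by at most $\Delta/4$. The non-Gaussian centres therefore keep their order and stay $\Delta/2$ apart. Also $\frac12\le|v_y|\le2$.

For each $y$, the numbers $2\sqrt B\,v_y\cdot x^j$ are a sample from a univariate mixture (1). Its scales lie in $[1,4B]$, its centres are bounded by $4B^{3/2}$, and its singular components are $\Delta$-isolated. Each of these components has

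$$S\ge\frac cB,\qquad\omega\ge\Big(\frac\Delta{4B}\Big)^4,\qquad R\ge c\sqrt N\,B^{-5}\Delta^{5/2}.$$

Apply Theorem 1 in dimension one, with $\alpha_+=2$, to each of these samples, and sort each list by centre. Suppose that $N$ exceeds a suitable fixed power of $dB$. Then, with probability at least $1-3d^2/N$, every list has one entry for each non-Gaussian component, and the entries appear in the same order in all lists. We obtain

$$w_l,\qquad\alpha_l,\qquad F_l(y)=v_y\cdot\mu_l,\qquad P_l(y)=v_y^tM_lv_y$$

with errors at most $(dB)^CL^K/\sqrt N$, where $K$ is now an absolute constant. Finally,

$$e_i\cdot\mu_l=\frac{F_l(e_i)-F_l(0)}s,\qquad y^tM_ly=\frac{P_l(y)+P_l(-y)-2P_l(0)}{2s^2},$$

and polarization gives the entries of $M_l$. In Euclidean and Frobenius norm, these operations multiply the errors by at most $Cd/s^2$. It suffices to take for $N$ a large enough fixed power of $dB/\varepsilon$. ∎

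Remark: Kalavasis et al., supra, allow any known law with slow Fourier decay, so Theorem 4 does not contain their theorem. For their principal example, the Laplace law, it removes the requirement that the covariances be equal and known. It also lets every component have its own unknown impulsivity.

### Conclusion

The impulsivity determines how much data a crowded mixture needs. A singular component can be examined near its own centre, with negligible interference from components centred elsewhere. Its first singular term gives the impulsivity, centre and shape matrix. The second separates weight from scale. At odd $\alpha$ the second term is a polynomial, and the third must be used. At even $\alpha$ every term is a polynomial, and no polynomial sample bound remains.

Several matters are left open. We have not determined the logarithmic factors, or the optimal rate for the centre when $d=1$ and $\alpha<\frac12$. The fixed bound $\alpha\ge\alpha_-$ excludes the degeneracy at $\alpha\to0$ found by Basu, Micchelli and Olsen, supra. The grid search has a large exponent, and Theorem 2 does not assert that an EM iteration reaches the required likelihood.

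What has been proved is as follows:

**1.** In fixed dimension and under (2), every $\Delta$-isolated component with $R\ge(\log N)^K$ is recovered in polynomial time at the rates (4), with $\delta=(\log N)^K/R$, for any number of components.

**2.** Maximum likelihood over (2) with known $m$ attains the rates of claim 1 in mean square, provided all components are $\Delta$-isolated and have $R\ge\sqrt{2m}\,(\log N)^K$.

**3.** The rates of claim 1 are optimal up to logarithms for small weights, scales of order one and $S$ at least a fixed power of $\Delta$. For the centre this requires $d+2\alpha\ge2$.

**4.** Under the bounds of Theorem 4, the non-Gaussian components of an elliptical mixture with power exponential marginals are learned in time polynomial in the dimension, the bound $B$ and $1/\varepsilon$.
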